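# Finding All Significant Components of a Generalized Labeled Multi-Bernoulli Update in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the cost of finding the significant components in one update of the generalized labeled multi-Bernoulli (GLMB) filter. Consider $H$ parent components, at most $P$ hypothesized objects, $M$ measurements, and positive association scores with polynomially bounded logarithms. We construct a randomized algorithm that, with high probability, lists every updated component of normalized weight at least $1/T$ in $\tilde O(HPM+PT)$ operations. No mixing assumption is made. The bound is optimal up to logarithmic factors when components are written out in full and $2\le T\le 2^P$. The algorithm yields a $K$-term truncation whose discarded weight is within $\epsilon$ of the minimum in $\tilde O(HPM+PK/\epsilon)$ operations. Making the dependence on $1/\epsilon$ polylogarithmic would give a near-quadratic algorithm for triangle detection.

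## I. Introduction

A multi-object tracker has to account for exponentially many associations between objects and measurements. The GLMB filter [2], [3] represents the filtering density as a weighted sum with one term for each association hypothesis. This sum is truncated at every scan, and the resulting $L_1$ error is governed by the weight that is discarded [3].

The heaviest terms can be found by ranked assignment [4]. The classical bound for the $T$ best assignments of size $n$ is $O(Tn^3)$ [5], [6]. Vo, Vo and Hoang [1] observed that the filter has no use for the order of these terms. They replaced ranking by $T$ sweeps of a Gibbs sampler, at a cost of $O(TP^2M)$. Shim et al. [7] later obtained $O(T(P+M+\log T)+PM)$ for $T$ iterations of a tempered sampler.

These sampling bounds count iterations, and do not say which components are found. A Gibbs chain can miss a component of weight $1/3$ for arbitrarily long, and in the experiments of [8] it collected much less weight than ranking did. Chains with proven mixing bounds exist [9], [10], but those bounds are polynomials of high degree. This leaves open whether giving up the order reduces the complexity when no significant component may be lost.

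In this paper we show that it reduces the complexity to nearly the size of the input and output. For positive scores with polynomially bounded logarithms, all components of normalized weight at least $1/T$ can be listed, with high probability, in $\tilde O(HPM+PT)$ operations. We know of no earlier method with this guarantee and a near-linear worst-case cost.

Two elementary examples limit further improvement. First, both terms of the bound are necessary for explicit output when $2\le T\le 2^P$. Second, ranking even two components is as hard as finding a minimum-weight triangle. Faster ranking could therefore give our bound only by solving that problem in near-quadratic time. Our results concern the worst-case complexity of a single update. The hidden power of the logarithm is large, and no practical speedup is claimed.

The construction avoids computing all-pairs distances. We show that, when the normalizing constant is moderate, deleting polylogarithmically many vertices of the association graph leaves so few walks of high weight that they can be searched directly. The proof uses the Schrijver–Gurvits permanent inequality [11], [12] and directed low-diameter decompositions [13]. We also borrow iterative reweighting [14], [15], Murty's partitioning [4], Uno's idea of paying for arcs with the solutions they generate [16], pruning by random ranks [17], and the enumeration of near-shortest paths [18].

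Section II fixes the problem and states the results that we quote. Section III gives the construction, Section IV the lower bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. GLMB truncation

The joint prediction and update of [1] starts from $H$ parent components. Parent $h$ has a weight $\omega^{(h)}>0$ and scores $\eta_i^{(h)}(j)>0$. The row index $i$ runs over at most $P$ labels, and $j\in\{-1{:}M\}$ with $M\ge1$. The values $j=-1$ and $j=0$ stand for non-existence and misdetection.

A *child* is a pair $(h,\gamma)$ in which the vector $\gamma$ is positive 1-1, meaning that no positive entry is repeated. Its normalized weight is

$$\pi(h,\gamma)=\frac1\Omega\,\omega^{(h)}\prod_i\eta^{(h)}_i(\gamma_i),\tag{1}$$

where $\Omega$ is the unknown sum of the numerators over all children. A child is *$T$-significant* if $\pi(h,\gamma)\ge1/T$.

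For a set $\mathcal S$ of children, put $\mathrm{err}(\mathcal S)=1-\pi(\mathcal S)$. Keeping only $\mathcal S$ changes the filtering density by $\mathrm{err}(\mathcal S)$ in $L_1$, and by at most twice that after renormalization [3, Prop. 5].

*Remark.* The Gibbs sampler of [1] need not find significant children quickly. Take $H=1$, $P=M=2$, $\eta_i(1)=\eta_i(2)=1$ and $\eta_i(0)=\eta_i(-1)=\zeta\le1/10$. Both $(1,2)$ and $(2,1)$ are 3-significant. Started at the optimum $(1,2)$, the chain stays there for $T$ sweeps with probability at least $1-4\zeta T$.

The parent weights and scores are the input, and operations on real numbers have unit cost. Throughout, $|\ln\eta_i^{(h)}(j)|\le W$ with $W\ge1$, and

$$L=\lceil c_0\ln(2HPMTW)\rceil,$$

where $c_0$ is a sufficiently large absolute constant. Thus $L$ exceeds any prescribed constant, and every association graph below has at most $e^L$ vertices. The notation $\tilde O$ hides a fixed power of $L$. We also set

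$$\alpha=L^{-3},\quad B_0=2L^4,\quad D=L^7,\quad R=L^9,\quad J=L^{14},\quad \beta=2\ln J.$$

### B. Associations as cycle packings

Fix a parent. Its association graph has a *row* for each label, a *column* for each measurement, and two private columns for each row, representing $j=0$ and $j=-1$. Row $i$ is joined to the column representing $j$ by an edge of cost $-\ln\eta_i(j)$. One further vertex $o$ is joined to every column at cost zero. Rows and columns are called *ordinary* vertices.

A *solution* is an edge set that covers each ordinary vertex exactly once. Solutions correspond bijectively to positive 1-1 vectors, and are stored as such. A column is *free* in a solution if that solution joins it to $o$.

Given a solution $\sigma$, direct its edges away from the columns and all other edges towards the columns. Call this digraph $G_\sigma$. Cycles are always directed and simple. A *packing* is a set of cycles, possibly empty, no two of which share an ordinary vertex.

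The symmetric difference of $\sigma$ and another solution has one entering and one leaving arc at each ordinary vertex that it meets. Hence $X\mapsto\sigma\triangle X$ is a bijection from packings to solutions. A cycle has at most four arcs for each row on it, so a packing has at most $4P$ arcs. The only arc leaving a free column goes to $o$, so a cycle contains at most one free column.

A *cell* $(\sigma,G,k,B)$ consists of a solution $\sigma$, a subgraph $G$ of $G_\sigma$ without isolated vertices, nonnegative integer arc costs $k$, and an integer budget $B\ge0$. Its *members* are the solutions $\sigma\triangle X$ with $X$ a packing of $G$. Equivalently, they are the solutions that agree with $\sigma$ on all edges outside $G$. A cycle, packing or member is *light* if its cost under $k$ is at most $B$. Define

$$Z=\sum_Xe^{-\alpha k(X)},\qquad \mu=e^{\alpha B}Z,\tag{2}$$

where the sum is over all packings of $G$. At most $Ze^{\alpha t}$ packings have cost at most $t$. In particular, at most $\mu$ members are light. The cell is *admissible* if $B\le B_0$ and $\mu\le e^L$, in which case $Z\le e^L$.

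### C. Quoted results

In (F1)–(F3), the graph has $n$ vertices, $m$ edges, and integer costs or weights of magnitude at most $W'$.

**(F1)** [19] A maximum-weight bipartite matching can be found, with probability at least $2/3$, in $(m+n^{3/2})\,\mathrm{polylog}(nW')$ time.

**(F2)** [13] In a digraph without negative cycles, the distances from one vertex can be found in expected time $(m+n)\,\mathrm{polylog}(nW')$.

**(F3)** [13] Given a digraph with costs $k\ge0$ and a positive integer $D$, one can delete a random set of arcs in $(m+n)\,\mathrm{polylog}(n)$ time with two properties. Each arc $a$ is deleted with probability $O(k(a)\log^2n/D+n^{-10})$. Any two vertices in the same strongly connected component of the remainder are within distance $D$ of each other in the original digraph.

**(F4)** [11], [12] Let $A$ be a nonnegative square matrix, and let $Y$ be doubly stochastic with support contained in that of $A$. With $0\ln0=0$,

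$$\ln\operatorname{per}A\ \ge\ \sum_{u,v}\Big[Y_{uv}\ln\frac{A_{uv}}{Y_{uv}}+(1-Y_{uv})\ln(1-Y_{uv})\Big].$$

## III. Near-Linear Truncation of the GLMB Update

Subsection III-A states the main result. Subsection III-B replaces the scores by small integers, and III-C gives the entropy bound on which the construction rests. Cycles are listed in III-D, and solutions in III-E.

### A. Listing the significant children

**Proposition 1.** *Suppose that all scores are positive and $|\ln\eta_i^{(h)}(j)|\le W$. For any integer $T\ge1$ and any $\delta\in(0,1/2)$, a randomized algorithm performs*

$$\tilde O\big((HPM+PT)\log(1/\delta)\big)$$

*operations and returns at most $T$ distinct children. With probability at least $1-\delta$, these include every $T$-significant child.*

The proof is completed in the Appendix. The next result compares such an output with optimal truncation and with perfect sampling. Write $\mathrm{err}_K^*$ for the least error of a set of at most $K$ children.

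**Proposition 2.** *Let $\mathcal S$ contain every $T$-significant child, where $T\ge2$.*

*(a) The $K$ heaviest elements of $\mathcal S$, or all of them if there are fewer, have error at most $\mathrm{err}^*_K+K/T$.*

*(b) If $\mathcal S'$ is the set of values of $T$ independent exact samples from $\pi$, then $\mathrm{err}(\mathcal S)\le4\,\mathbb E\,\mathrm{err}(\mathcal S')$.*

**Proof:** If at least $K$ children are significant, the set in (a) is optimal. Otherwise it contains all significant children, and an optimal set has at most $K$ other elements, each of weight below $1/T$. For (b), an insignificant child is missed by all the samples with probability at least $(1-1/T)^T\ge1/4$. $\square$

Taking $T=\lceil K/\epsilon\rceil$ with $\epsilon\in(0,1)$ gives a $K$-term truncation within $\epsilon$ of the optimum in $\tilde O(HPM+PK/\epsilon)$ operations.

*Remark.* Proposition 1 guarantees nothing when no child is significant. In that case, however, every $K$-term truncation discards weight at least $1-K/T$.

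### B. Integer costs

Random rounding replaces real costs by small integers while preserving the weight of every packing in expectation.

**Lemma 3.** *Let $r\ge0$ be real arc costs, and let the $k(a)$ be independent Poisson variables with means $r(a)/(1-e^{-\alpha})$. Every packing $X$ satisfies $\mathbb E\,e^{-\alpha k(X)}=e^{-r(X)}$. If $r(X)\le b\le L$, then*

$$\Pr\{\alpha k(X)>b+1\}\le e^{3-L}.$$

**Proof:** The variable $k(X)$ is Poisson with mean $r(X)/(1-e^{-\alpha})$, which gives the identity. Since $1-e^{-\alpha}\ge\alpha/(1+\alpha)$ and $e^{L\alpha}-1\le L\alpha(1+L\alpha)$,

$$\ln\mathbb E\,e^{L\alpha k(X)}\le Lb(1+\alpha)(1+L\alpha)\le Lb+3.$$

Markov's inequality finishes the proof. $\square$

### C. An entropy bound

A *circulation* $f$ is a nonnegative function on the arcs whose inflow and outflow agree at every vertex. Their common value at $u$ is the *load* $\varphi_u$. Put

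$$k(f)=\sum_{(u,v)}k(u,v)f_{uv},\qquad \mathcal E(f)=\sum_{(u,v)}f_{uv}\ln\frac{\varphi_u}{f_{uv}}.$$

The entropy $\mathcal E$ is nonnegative and positively homogeneous. By the log-sum inequality, $\mathcal E(f+f')\ge\mathcal E(f)+\mathcal E(f')$.

A circulation with small loads, whose entropy sufficiently exceeds its cost, forces $Z$ to be large. The proof of the following form of this statement is in the Appendix.

**Lemma 4.** *Let $0<\varepsilon\le1/2$. Suppose that a circulation in a cell has $\varphi_u\le\varepsilon$ at every ordinary vertex and $\varphi_o\le J\varepsilon$. Then*

$$\ln Z\ge(1-\varepsilon)\mathcal E(f)-\alpha k(f)-\beta\varphi_o.\tag{3}$$

### D. Listing cycles

A *witness* is a nonnegative combination $f$ of cycles of cost at most $2R$, with coefficients summing to at most one, that is of one of two types:

- Type I: $f$ is a single cycle of cost zero that avoids $o$, with coefficient one.
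- Type II: $f$ satisfies

$$\mathcal E(f)\ge(1+L^{-2})\big(\alpha k(f)+\beta\varphi_o\big)+\frac1{2R}.\tag{4}$$

A list of cycles is *sparse* if, for every $t\le B$, each vertex lies on $\tilde O(e^{\alpha t})$ listed cycles of cost at most $t$. Counting incidences with rows shows that a sparse list of light cycles has total length $\tilde O(Pe^{\alpha B})$.

**Lemma 5.** *Consider an admissible cell with $m$ arcs and a set $U$ of ordinary vertices. In expected time $\tilde O(m+Pe^{\alpha B})$, one can find either a witness in $G-U$ or a sparse list of light cycles of $G-U$. The probability of returning a list that omits a light cycle of $G-U$ is at most $e^L2^{-L^2}$.*

The proof is in the Appendix. Algorithm 1 uses each witness to improve its next choice of $U$.

---

**Algorithm 1. Cycles**

- input: an admissible cell with at least one arc
- output: a set $U$ and a list of cycles

1. Set $y_u:=1$ for every ordinary vertex of $G$.
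2. Repeat $J$ times:
   - Let $U$ consist of $JL^7$ independent draws with probabilities proportional to $y$.
   - Apply Lemma 5. If it gives a list, return $U$ and that list.
   - Otherwise set $y_u:=y_u(1+\varphi_u)$, where $\varphi$ is the load of the witness.
3. Report failure.

---

**Proposition 6.** *On an admissible cell with $m$ arcs, Algorithm 1 takes expected time $\tilde O(m+Pe^{\alpha B})$. Except with probability $e^{-2L}$, it returns a set $U$ of at most $L^{21}$ vertices and a sparse list of all light cycles of $G-U$.*

**Proof:** Let $\|y\|$ be the sum of the $y_u$, and let $y(C)$ be their sum over the ordinary vertices of a cycle $C$. At most $e^{L+2L^6}$ cycles have cost at most $2R$. A cycle with $y(C)>\|y\|/J$ avoids $U$ with probability at most $e^{-L^7}$. Hence, except with probability

$$J\big(e^{L+2L^6-L^7}+e^L2^{-L^2}\big)\le e^{-2L},$$

no incomplete list is returned and every witness satisfies $\sum_uy_u\varphi_u\le\|y\|/J$.

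Suppose that, on this event, all $J$ rounds produce witnesses. Each round multiplies $\|y\|$ by at most $1+1/J$, so finally $\|y\|\le e^{L+1}$. We have $1+\varphi\ge2^\varphi$ for $\varphi\in[0,1]$. The witnesses therefore put a total load of at most $2L$ on each ordinary vertex. Their total load on $o$ is at most $J$.

Suppose first that at least $J/2$ witnesses are of type II. Put $\varepsilon=L^{-2}/2$, and apply Lemma 4 to their sum multiplied by $\varepsilon/(2L)$. Since $(1-\varepsilon)(1+L^{-2})\ge1$, superadditivity and (4) give

$$\ln Z\ge\frac12\cdot\frac{\varepsilon}{2L}\cdot\frac J2\cdot\frac1{2R}=\frac{L^2}{32}>L.$$

This contradicts admissibility.

Otherwise the witnesses include at least $J/(4L)$ distinct zero-cost cycles that avoid $o$. Let $f$ be their sum, with each counted once. Call a vertex a *fork* if two of these cycles leave it by different arcs. A cycle without a fork is disjoint from all the others, so there are at most $\log_2Z\le2L$ such cycles. Each fork lies on at most $2L$ cycles, so there are at least $J/(16L^2)$ forks. Each fork contributes at least $\ln2$ to $\mathcal E(f)$. Applying Lemma 4 to $f/(4L)$ with $\varepsilon=1/2$ gives

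$$\ln Z\ge \frac{J\ln2}{128L^3}>L,$$

again a contradiction. The running time follows from Lemma 5. $\square$

### E. Listing solutions

Algorithm 2 assembles the packings that avoid $U$ from the list, and divides the remaining packings among new cells.

It uses the following *recentering* step. Let $u$ be an ordinary vertex, and let $(v,w)$ be the arc formed by its edge in $\sigma$. A cheapest cycle $C$ through $u$ consists of this arc and a shortest path from $w$ to $v$. Put

$$d(z)=\min\{\mathrm{dist}(w,z),\mathrm{dist}(w,v)\},$$

and replace each cost $k(z,z')$ by $k(z,z')+d(z)-d(z')$. The new costs are nonnegative integers, vanish on the path, and give every packing its previous cost. Now reverse the path, delete $(v,w)$, and take $\sigma\triangle C$ as the solution and $B-k(C)$ as the budget.

The members of the new cell are exactly the old members whose packings pass through $u$. Each keeps its value of budget minus cost. Thus $\mu$ does not increase, and admissibility is preserved when $C$ is light.

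---

**Algorithm 2. Solutions**

- input: an admissible cell $(\sigma,G,k,B)$
- output: its light members

1. If $G$ is empty, output $\sigma$ and return. Otherwise run Algorithm 1, and abandon this cell if it fails.
2. Output $\sigma\triangle X$ for every light packing $X$ of listed cycles.
3. In $U$, replace each column that $\sigma$ joins to a row by that row. Write $U=\{u_1,u_2,\dots\}$.
4. Keep only those arcs of $G$ that lie on a listed cycle, or on a closed walk of cost at most $B$ through a vertex of $U$.
5. For each $s$, split the remaining edges at $u_s$ that are not in $\sigma$ into two halves, as evenly as possible. For each half:
   - In a copy of $G$, delete the other half and the vertices $u_1,\dots,u_{s-1}$.
   - If a light cycle through $u_s$ remains, recenter at $u_s$ and apply Algorithm 2 to the new cell.

---

**Proposition 7.** *On an admissible cell with $m$ arcs, Algorithm 2 takes expected time $\tilde O(m+P\mu)$. Except with probability $\mu e^{-2L}$, it outputs every light member.*

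The proof is in the Appendix.

## IV. Lower Bounds

This section gives two limits on improving Proposition 1. The first concerns its running time, and the second its guarantee.

### A. Running time

**Proposition 8.** *Let $2\le T\le2^P$. Suppose that a randomized algorithm writes children as full vectors and, on every input, lists all $T$-significant children with probability at least $2/3$. Its worst-case number of operations is at least a constant times $HPM+PT$, even for $W=O(\log(2HPM))$.*

**Proof:** Give each parent unit weight and $P$ rows. Set $\eta_i(-1)=1$, and set all other scores to $1/(10P(M+1))$. The children of one parent then have total unnormalized weight at most $e^{1/10}$.

Raise one score $\eta_i^{(h)}(j)$ with $j\ge1$ to $10H$. The child of $h$ with $\gamma_i=j$ and all other entries $-1$ now has $\pi\ge10/(11e^{1/10})>1/2$. Fix the random choices of an algorithm that performs at most $q$ operations. On the unmodified input it reads at most $q$ scores and writes at most $q$ children. It behaves identically if an unread score is raised, so it succeeds for at most $2q$ of the $HPM$ positions. Averaging gives $q\ge HPM/3$.

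Next return to the unmodified input and put $s=\lfloor\log_2T\rfloor-1$. Set $\eta_i^{(1)}(0)=1$ for $i\le s$, and reduce the total weight of the other parents to at most $1/10$. There are now $2^s>T/4$ children with $\pi\ge2^{-s-1}\ge1/T$. Writing them takes more than $PT/4$ operations. $\square$

### B. Ranking and accuracy

The connection between second-best problems and weighted triangles is known [20]. The next example adapts it to score matrices and quantifies the accuracy involved.

**Proposition 9.** *Consider a tripartite graph on $P$ vertices with edge weights in $[0,1/3]$. In $O(P^2)$ operations one can build an input with $H=1$, $M=P$ and $W=O(P\log P)$ such that the following hold whenever the graph has a triangle.*

*(a) The second heaviest child encodes a minimum-weight triangle.*

*(b) If all edge weights are zero, every set of at most two children with error below $\mathrm{err}_2^*+1/(32P^3)$ contains a child that encodes a triangle.*

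**Proof:** Direct the edges cyclically between the three parts and put $\rho=1/(2P)$. Set $\eta_i(i)=1$, and set $\eta_i(j)=\rho e^{-w_{ij}}$ for each arc $(i,j)$ of weight $w_{ij}$. Give every other score the value $\rho^6(P+2)^{-P}$. Children that use a score of this last kind have total unnormalized weight at most $\rho^6$.

The remaining children are permutations whose nontrivial cycles have lengths divisible by three. The identity has weight one, and a triangle of weight $w$ gives a child of weight $\rho^3e^{-w}>\rho^6$. Every other child has weight at most $\rho^6$. This proves (a).

At most $P^s$ permutations move exactly $s$ points, so $\Omega\le1+\sum_{s\ge3}2^{-s}+\rho^6\le2$. In (b), a set without a triangle therefore falls short of the optimum by at least $(\rho^3-\rho^6)/2\ge1/(32P^3)$. $\square$

By (b), a two-term truncation within $\epsilon$ of the optimum in $\tilde O(PM+P\epsilon^{-1/3})$ operations would detect triangles in $\tilde O(P^2)$ operations. By (a), near-linear ranking would do the same for minimum-weight triangles. We know of no such algorithm for either problem. For the weighted problem, even truly subcubic time was reached only recently [21].

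## V. Conclusions

For positive scores with polynomially bounded logarithms and $2\le T\le2^P$, explicitly listing all $T$-significant children of a GLMB update has randomized complexity $HPM+PT$ up to logarithmic factors. This supports the observation in [1] that truncation can be cheaper than ranking, and shows that the saving does not depend on the mixing of a Markov chain. It remains to reduce the logarithmic factors to a practical level, and to find the best power of $1/\epsilon$ for truncation within $\epsilon$ of the optimum.

## VI. Appendix: Mathematical Proofs

**Proof of Lemma 4:** Replace $o$ by $J$ copies, and each arc at $o$ by one arc for each copy. Give arc $a$ the weight $e^{-\alpha k(a)}$, multiplied by $J^{-2}$ if it enters a copy. Let $A$ be the resulting weighted adjacency matrix. Then $\operatorname{per}(I+A)$ is the total weight of the families of vertex-disjoint cycles.

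Identifying the copies turns such a family into a packing of $G$. A packing with $s$ cycles through $o$ arises from at most $J^{2s}$ families, each having $J^{-2s}$ times its weight. Hence $\operatorname{per}(I+A)\le Z$.

Divide the flow on each arc at $o$ equally among its copies. The new circulation $f'$ has loads $\varphi'_u\le\varepsilon$ and entropy $\mathcal E(f')=\mathcal E(f)+\varphi_o\ln J$. Apply (F4) to $I+A$, with $Y_{uv}=f'_{uv}$ off the diagonal and $Y_{uu}=1-\varphi'_u$. Writing $\psi(x)=(1-x)\ln(1-x)$, we obtain

$$\ln Z\ge\mathcal E(f')-\alpha k(f)-\beta\varphi_o-\sum_u\Big[\psi(\varphi'_u)-\sum_v\psi(f'_{uv})\Big].\tag{5}$$

For a vertex of positive load, put $q_v=f'_{uv}/\varphi'_u$ and $S_u=-\sum_vq_v\ln q_v$. We have

$$\psi(x)=-x+\sum_{j\ge2}\frac{x^j}{j(j-1)},\qquad 1-\sum_vq_v^j\le(j-1)S_u.$$

The bracket in (5) is therefore at most

$$S_u\sum_{j\ge2}\frac{(\varphi'_u)^j}{j}\le(\varphi'_u)^2S_u\le\varepsilon\varphi'_uS_u.$$

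These bounds sum to $\varepsilon\mathcal E(f')$. Since $\mathcal E(f')\ge\mathcal E(f)$, (3) follows. $\square$

**Proof of Lemma 5:** We first relate walks to circulations. Consider a finitely supported random closed walk from a fixed vertex $r$, with Shannon entropy $S$. Suppose that its number of returns to $r$ takes at most $\nu$ values. Its expected arc counts form a circulation $f$, and

$$\mathcal E(f)\ge S-\ln\nu.\tag{6}$$

Indeed, let $Q(p)$ be the product of $f_{uv}/\varphi_u$ along a walk $p$. The mean of $-\ln Q$ is $\mathcal E(f)$. Among closed walks with the same number of returns, none is a proper prefix of another. Thus $Q$ sums to at most $\nu$ over the support, and Gibbs' inequality gives (6).

Put $G'=G-U-o$. We make three tests, and produce the list if none of them gives a witness.

*Test 1: zero-cost cycles.* If $G'$ has a cycle of cost zero, return it as a witness of type I.

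Otherwise the zero-cost arcs of $G'$ form an acyclic graph. Sums over walks of cost at most $2R$ can then be evaluated in $O(Rm)$ operations, by processing costs in increasing order and vertices in a topological order of that graph. A forward and a backward pass give the expected arc counts needed below.

*Test 2: walks from $o$.* An *excursion* is a walk in $G-U$ that leaves $o$ and stops at its first return. Let $N_t$ count the excursions of cost at most $t$.

Suppose that $N_t>e^{\alpha t+\beta+2}$ for some $t\le B$. Let $f$ be the circulation of a uniformly random such excursion. Then $\varphi_o=1$ and $k(f)\le t$. By (6) with $\nu=1$, and since $\alpha t+\beta\le L^2$,

$$\mathcal E(f)\ge\alpha t+\beta+2\ge(1+L^{-2})(\alpha t+\beta)+1.$$

Each of these excursions decomposes into one cycle through $o$ and at most $t$ other cycles. So $f/(2R)$ is a witness of type II, and we return it.

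*Test 3: growth of other walks.* Apply (F3) to $G'$ independently $L^2$ times, after padding it with isolated vertices to at least $L$ vertices. Call the resulting strongly connected components *pieces*. In one decomposition, a light cycle loses an arc with probability $O(B_0L^2/D+L^{-9})\le1/2$. Hence, except with probability $e^L2^{-L^2}$, every light cycle of $G'$ lies in a piece of some decomposition.

For each decomposition, let $x_j(u)$ be the sum of $e^{-\alpha k(p)}$ over the walks $p$ that start at $u$, stay in its piece, and cost at most $j$. The empty walk is included. With $x_j=0$ for $j<0$, we have, for $j\ge0$,

$$x_j(u)=1+\sum_{(u,v)}e^{-\alpha k(u,v)}x_{j-k(u,v)}(v),$$

where the sum is over arcs of the piece. All values with $j\le R$ are computed in $O(Rm)$ operations. Call $r$ *good* if

$$x_\kappa(r)\le e\,x_{\kappa-B_0}(r)\quad\text{for some integer }\kappa\in[B_0,R].\tag{7}$$

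Suppose that some $r$ is not good. Then $x_R(r)\ge e^{L^5/2-1}$. The walks ending at some vertex $v$ carry at least a fraction $e^{-L}$ of this sum. Append to them a fixed path in $G'$ from $v$ to $r$ of cost at most $D$. This shows that the total weight $\Sigma$ of the closed walks from $r$ in $G'$ with cost at most $2R$ satisfies

$$\ln\Sigma\ge L^5/2-1-L-L^4.$$

Choose one of these closed walks with probability proportional to its weight, and let $f$ be the circulation of expected arc counts. The entropy of the walk is $\ln\Sigma+\alpha k(f)$, and $\alpha k(f)\le2L^6$. Every such walk decomposes into at most $2R$ cycles. By (6) with $\nu=2R+1$,

$$\mathcal E(f)\ge\alpha k(f)+\ln\Sigma-\ln(2R+1)\ge(1+L^{-2})\alpha k(f)+1.$$

Since $\varphi_o=0$, the circulation $f/(2R)$ is a witness of type II, and we return it.

*Listing cycles through $o$.* From now on, no test has produced a witness. Search depth first through the simple paths from $o$ in $G-U$. Examine an extension only if its cost plus the distance from its end to $o$ is at most $B$. Sorting the arcs at each vertex beforehand makes the work constant per examined path.

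Every examined path is a prefix, of length $O(P)$, of one of the $N_B$ excursions. The search therefore takes $O(PN_B)=\tilde O(Pe^{\alpha B})$ operations. At most $N_t\le J^2e^{\alpha t+2}$ of the cycles found have cost at most $t$.

*Listing cycles that avoid $o$.* Fix a decomposition. At most $2P$ vertices lie in pieces of more than one vertex, since no free column does. For such a vertex $r$, choose $\kappa$ as in (7). For a walk $p$ from $r$ to $v$ in its piece, put

$$q(p)=e^{-\alpha k(p)}\,x_{\kappa-k(p)}(v)/x_\kappa(r).$$

This is the probability that a walk counted by $x_\kappa(r)$, drawn in proportion to its weight, begins with $p$. In particular, $q$ does not increase when $p$ is extended.

By (7), a cycle through $r$ of cost at most $t\le B$ has $q\ge e^{-\alpha t-1}$. No such cycle is a prefix of another, so the piece contains at most $e^{\alpha t+1}$ of them. Summing over the $L^2$ decompositions and adding the cycles through $o$ proves sparsity.

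Rank the vertices in a fresh uniformly random order. From each $r$, search depth first through the simple paths that have $q\ge e^{-\alpha B-1}$ and whose other vertices rank above $r$. Record each extension that closes a light cycle. Every light cycle of the piece is found from its lowest-ranked vertex.

Beforehand, sort the arcs $(v,v')$ leaving each $v$ by $e^{-\alpha k(v,v')}x_{j-k(v,v')}(v')$, separately for each $j\le R$. This takes $\tilde O(m)$ operations, and lets each scan stop at the first extension below the threshold.

For each length $\ell$, at most $e^{\alpha B+1}$ walks from $r$ meet the threshold. One of them is examined only if its first $\ell$ vertices are distinct and $r$ ranks lowest among them. This has probability at most $1/\ell$. Summing over $r$ and over $\ell\le2P$ gives expected work $\tilde O(Pe^{\alpha B})$. Writing out the cycles and removing duplicates takes the same order of time. $\square$

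**Proof of Proposition 7:** *Correctness.* A cycle contains a column that is not free if and only if it contains the row to which $\sigma$ joins that column. Hence Step 3 does not change which cycles avoid $U$.

If Algorithm 1 succeeds, Step 4 preserves every light packing, and those that avoid $U$ are output in Step 2. Every other light packing belongs to exactly one new cell, determined by the first $u_s$ that it meets and the new edge that it uses there.

Whether or not Algorithm 1 succeeds, the new cells are disjoint from each other and from the members that Step 2 outputs. None of them contains $\sigma$. The solutions $\sigma$ of the cells visited are therefore distinct light members of the initial cell, so at most $\mu$ cells are visited. Proposition 6 and a union bound give the stated failure probability.

*Cost of Step 2.* Sort the listed cycles by cost, and store a sorted list of the cycles through each vertex. Generate packings by adding cycles in decreasing order of position in the sorted list.

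At a packing $X$, first mark all cycles of cost at most $B-k(X)$ that share an ordinary vertex with $X$. By sparsity, this takes $\tilde O(Pe^{\alpha(B-k(X))})$ operations. The cycles whose cost and position permit them to be added form a prefix of the sorted list. Scan that prefix. Each marked cycle has already been paid for, and each unmarked one gives a new output, which costs $O(P)$ to write.

No solution is output twice, and $B-k(X)$ is unchanged by recentering. By (2), Step 2 costs $\tilde O(P\mu)$ over all cells. Applying the same observation to the solutions $\sigma$ gives

$$\sum_{\text{cells}}e^{\alpha B}\le\mu.\tag{8}$$

*Size after Step 4.* Let $g$ be the number of light members of the current cell. The listed cycles contribute $\tilde O(Pe^{\alpha B})$ arcs.

For $u\in U$, compute shortest-path trees from and to $u$. They identify the arcs on closed walks through $u$ of cost at most $B$. Each free column on such a walk lies on a light cycle, and different free columns give different cycles. These walks therefore meet at most $2P+1+g$ vertices, and use at most twice that many tree arcs.

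Now let $a$ be an arc on such a walk that belongs to neither tree. Together with two tree paths, it forms a closed walk of cost at most $B$. That walk contains a light cycle whose only arc outside the trees is $a$. Different arcs give different cycles, so there are at most $g$ such arcs.

Thus $\tilde O(Pe^{\alpha B}+g)$ arcs remain. The same order bounds the work of forming the at most $2L^{21}$ new cells, and their total size.

*Depth.* Fix a light member of the initial cell. The cells that contain it form a chain. Each step down the chain at least halves the number of edges at some vertex $u_s$, and edges are never added. This vertex is either a row, or a currently free column that the fixed member assigns to a row. There are at most $2P$ such vertices, so the chain has length $O(PL)$. Hence

$$\sum_{\text{cells}}g=O(PL\mu).\tag{9}$$

Steps 1 and 4 take expected time $\tilde O(m'+Pe^{\alpha B})$ in a cell with $m'$ arcs. Summing over all cells with (8) and (9) gives $\tilde O(m+P\mu)$. $\square$

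**Proof of Proposition 1:** *Initial solutions.* Round every edge cost up to a multiple of $1/P$. Let $c(h,\gamma)$ be $-\ln\omega^{(h)}$ plus the rounded cost of the solution. It exceeds the negative logarithm of the unnormalized weight by an amount in $[0,1]$.

For a fixed parent, minimizing $c$ is a maximum-weight matching problem between rows and measurements. The gain of an edge is the cost of its row's cheaper private edge minus its own cost. Let $s$ be the size of the smaller side. By an exchange argument, it suffices to keep the $s$ best edges at each vertex of that side. This leaves $n\le s+\min\{\max(P,M),s^2\}$ vertices, so $n^{3/2}=O(PM)$.

Repeat (F1) $O(L)$ times for each parent and keep the best result. In $\tilde O(HPM)$ operations, this gives optimal solutions $\sigma_h$ for all parents with probability at least $0.99$. Let $c_h$ be their values of $c$, and put $c_*=\min_hc_h$.

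In $G_{\sigma_h}$, give each arc its rounded cost, negated if its edge belongs to $\sigma_h$. By optimality there is no negative cycle. Distances from an added source, found by (F2), give reduced costs $r\ge0$. The child $\sigma_h\triangle X$ then has cost $c_h+r(X)$. Delete all arcs with $r>L$.

*Trials.* For each integer $b\in[0,\ln T+2]$, make the following trial. Put $b_h=c_*+b-c_h$, so that $b_h\le L$, and skip the parents with $b_h<0$. For each other parent, draw $k$ as in Lemma 3 and run Algorithm 2 with budget $\lfloor(b_h+1)/\alpha\rfloor$. The Poisson means are $\tilde O(1)$, so the draws take expected time $\tilde O(HPM)$.

Suppose that a significant child exists, and consider

$$b=\lceil\ln(T/\Omega)+1-c_*\rceil.$$

Every significant child has $c\le\ln(T/\Omega)+1$, so $b\ge0$. Also $\Omega\ge e^{-c_*}$, so $b\le\ln T+2$. This value is therefore tried.

In this trial, every significant child has $r(X)\le b_h$, and uses no deleted arc. There are at most $T$ such children. By Lemma 3, all of them are light except with probability $Te^{3-L}\le0.01$. By the same lemma, the values $\mu_h$ of the initial cells satisfy

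$$\mathbb E\sum_h\mu_h\le e^{c_*+b+1}\sum_{h,\gamma}e^{-c(h,\gamma)}\le e^{c_*+b+1}\Omega\le e^3T.$$

With probability at least $0.9$, their sum is at most $10e^3T\le e^L$, and all initial cells are admissible. Proposition 7 then lists all their light members except with probability $e^{-L}$, in expected time $\tilde O(HPM+PT)$.

Stop the initial computation, and each trial, after a sufficiently large constant times this bound. Trials with other values of $b$ may be cut short, but they output only valid children. By Markov's inequality, the whole procedure outputs every significant child with probability at least $1/2$.

Repeat it independently $\lceil\log_2(1/\delta)\rceil$ times. Remove duplicates, evaluate the original unnormalized weights, and keep the $T$ heaviest children found. There are at most $T$ significant children, and each is heavier than every insignificant child, so this last step loses none of them. $\square$

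## References

[1] B.-N. Vo, B.-T. Vo, and H. G. Hoang, "An efficient implementation of the generalized labeled multi-Bernoulli filter," *IEEE Trans. Signal Process.*, vol. 65, no. 8, pp. 1975–1987, 2017.

[2] B.-T. Vo and B.-N. Vo, "Labeled random finite sets and multi-object conjugate priors," *IEEE Trans. Signal Process.*, vol. 61, no. 13, 2013.

[3] B.-N. Vo, B.-T. Vo, and D. Phung, "Labeled random finite sets and the Bayes multi-target tracking filter," *IEEE Trans. Signal Process.*, vol. 62, no. 24, 2014.

[4] K. G. Murty, "An algorithm for ranking all the assignments in order of increasing cost," *Oper. Res.*, vol. 16, no. 3, 1968.

[5] C. R. Chegireddy and H. W. Hamacher, "Algorithms for finding K-best perfect matchings," *Discrete Appl. Math.*, vol. 18, no. 2, pp. 155–165, 1987.

[6] D. Eppstein, "K-best enumeration," arXiv:1412.5075, 2014.

[7] C. Shim, B.-T. Vo, B.-N. Vo, J. Ong, and D. Moratuwage, "Linear complexity Gibbs sampling for generalized labeled multi-Bernoulli filtering," *IEEE Trans. Signal Process.*, vol. 71, pp. 1981–1994, 2023.

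[8] M. Motro and J. Ghosh, "Scaling data association for hypothesis-oriented MHT," arXiv:1905.07466, 2019.

[9] S. Oh, S. Russell, and S. Sastry, "Markov chain Monte Carlo data association for multi-target tracking," *IEEE Trans. Autom. Control*, vol. 54, no. 3, 2009.

[10] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, no. 4, 2004.

[11] A. Schrijver, "Counting 1-factors in regular bipartite graphs," *J. Combin. Theory Ser. B*, vol. 72, no. 1, 1998.

[12] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," arXiv:1106.2844, 2011.

[13] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," in *Proc. IEEE FOCS*, 2022.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, 1995.

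[15] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, 1995.

[16] T. Uno, "Algorithms for enumerating all perfect, maximum and maximal matchings in bipartite graphs," in *Proc. ISAAC*, 1997.

[17] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, no. 3, 1997.

[18] T. H. Byers and M. S. Waterman, "Determining all optimal and near-optimal solutions when solving shortest path problems by dynamic programming," *Oper. Res.*, vol. 32, no. 6, pp. 1381–1384, 1984.

[19] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, "Bipartite matching in nearly-linear time on moderately dense graphs," in *Proc. IEEE FOCS*, 2020.

[20] V. Vassilevska Williams and R. R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, vol. 65, no. 5, 2018.

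[21] J. Alman and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783, 2026.
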